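# The Sample Complexity of Learning Contracts with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal repeatedly offers contracts to an agent who has $n$ unknown actions, and observes only which of $m$ outcomes occurs. We ask whether an $\varepsilon$-optimal bounded contract can be learned in $\mathrm{poly}(n,m,1/\varepsilon)$ rounds. Known general algorithms are exponential in $n$ or in $m$, while known exponential lower bounds use exponentially many actions. We show that the answer is no, even for constant $\varepsilon$ and unlimited payments during learning. More generally, we determine the sample complexity up to a polynomial, jointly in $n$, $m$, $\varepsilon$ and the largest payment $L$ allowed during learning. For $3\le n\le m$ it is $2^{\Theta(n+m/L^2)}(m/\varepsilon)^{\Theta(1)}$. The upper bound uses a random contract that exposes undiscovered actions. It also improves the known regret bound $\widetilde O(m^nT^{4/5})$ to $\widetilde O(2^n\sqrt m\,T^{4/5})$.

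## 1. Introduction

In the classical principal-agent model, the principal knows what each action costs the agent and how it affects the outcome. An optimal contract can then be found by linear programming. Often the principal lacks this knowledge and must learn by offering contracts. Two examples follow.

**Example 1:** (Crowdsourcing) A requester pays a worker according to the quality of the submitted work [10]. The requester sees the quality (outcome), but not the worker's method (action) or its cost.

**Example 2:** (Delegated learning) A client pays a firm according to the test performance of a classifier [15]. The client does not know which training procedures are available to the firm.

In both examples, an action produces no data until some contract makes it the agent's best choice. The learner must therefore decide whether a valuable action exists that it has never seen.

For arbitrary action sets, Zhu et al. [17] showed that the number of rounds needed is exponential in $m$. Their hard instances have exponentially many actions, and they asked whether fewer actions help. Bacchiocchi et al. [3] gave an algorithm whose cost scales as $m^n$, which is polynomial for constant $n$. These results leave open whether contracts can be learned in a number of rounds polynomial in the size of the instance. We settle this question through the following results.

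- In Section 3, we replace $m^n$ by $8^n\,\mathrm{poly}(n,m)$, using payments of order $\sqrt m$. Learning is therefore polynomial for up to logarithmically many actions.
- In Section 4.1, we show that large payments are necessary. With payments capped at $L$, three actions already force $2^{\Omega(m/L^2)}$ rounds. In particular, a small action set does not give polynomial learning when every offer must lie in $[0,1]^m$.
- In Section 4.2, we show that $2^{\Omega(\min\{n,m\})}$ rounds are needed at constant accuracy, however large the payments. This rules out a $\mathrm{poly}(n,m,1/\varepsilon)$ bound.
- The general forms of these bounds match, up to a polynomial, in all four parameters (Theorem 1).

### 1.1 Related Work

Ho et al. [10] introduced online contract design. Zhu et al. [17] obtained regret $\widetilde O(\sqrt m\,T^{1-1/(2m+1)})$, and Ai et al. [1] recently showed that the optimal exponent for fixed $m$ and arbitrary action sets is $m/(m+1)$. The exposition of Dütting et al. [8] points out that the known impossibility result needs exponentially many actions. Polynomial bounds are known under stochastic dominance and diminishing returns [7], and for linear contracts [4].

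The closest work is [3]. Its algorithm checks vertices of approximate best-response regions inside the simplex $\{x\ge0:\|x\|_1\le m\}$, so a single payment can be as large as $m$. Our algorithm needs only the cube $[0,16\sqrt m]^m$. For large $m$, neither set contains the other. Vertex checking was used earlier for Stackelberg games by Peng et al. [13], who also prove an exponential lower bound for those games. In a Stackelberg game the two players' payoffs can be chosen separately. In contract design they are tied by the payments, so a different construction is needed.

We use several existing techniques. The approximation of a convex function by tangents goes back to Kelley [11], and we measure the agent's utility through the envelope formula [12]. Moving a contract toward the reward vector to make it robust appears in [9, 17]. Our stopping rule waits for a long run of trials without a witness, as in the simulation of equivalence queries [2] and in threshold estimation for censored semi-bandits [16]. Lemma 4 is related to coarse approximation of convex bodies by polytopes [5]. We prove it directly.

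## 2. Problem Setting

There are $m$ outcomes, with known rewards $r\in[0,1]^m$. The agent has at most $n$ actions. Action $a$ has an outcome distribution $F_a$ and a cost $c_a\in[0,1]$, and some action has cost zero. A contract is a vector $x\in[0,\infty)^m$ of payments. Define

$$\ell_a(x)=\langle F_a,x\rangle-c_a,\qquad U(x)=\max_a\ell_a(x).$$

The agent plays an action $a(x)$ that attains this maximum. Ties are broken in favor of the principal, and then by a fixed order. The principal's utility and its benchmark are

$$u(x)=\langle F_{a(x)},r-x\rangle,\qquad \mathrm{OPT}=\sup_{x\in[0,1]^m}u(x).$$

Some bound on the benchmark contracts is necessary for learning [3, Theorem 1]. The learner knows $n$, $r$ and a payment cap $L\in[1,\infty]$, where $L=\infty$ means that there is no cap. It does not know the distributions or the costs.

> **Protocol.** In round $t$:
> 1. The **learner** offers $x_t\in[0,L]^m$.
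> 2. The **agent** privately plays $a(x_t)$.
> 3. The learner observes an **outcome** $\omega_t\sim F_{a(x_t)}$.

The *sample complexity* $N(n,m,L,\varepsilon)$ is the least number of rounds with which some algorithm, on every instance, outputs $\hat x\in[0,1]^m$ such that $u(\hat x)\ge\mathrm{OPT}-\varepsilon$ with probability at least $3/4$. The *regret* over $T$ rounds is $T\cdot\mathrm{OPT}-\mathbb E\sum_tu(x_t)$. Our main result is the following.

**Theorem 1.** *For all $n\ge3$, $m\ge2$, $L\in[1,\infty]$ and $0<\varepsilon\le10^{-5}$,*

$$\ln N(n,m,L,\varepsilon)=\Theta\!\left(\min\{n,m\}\,\ln\!\Big(2+\min\Big\{\frac nm,\frac1\varepsilon\Big\}\Big)+\frac m{L^2}+\ln\frac m\varepsilon\right),$$

*where the implied constants are absolute.*

All proofs are in the Appendix.

### 2.1 Utility Equivalent

The function $u$ is discontinuous. The function $U$ is convex, satisfies $U(0)=0$, and has subgradient $F_{a(x)}$ at $x$. We therefore learn $U$.

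**Definition 1.** A continuous function $V$ is an *$\varepsilon$-equivalent* of $U$ if $V\le U\le V+\varepsilon^2/8$ on $[0,1]^m$.

**Lemma 1.** *Let $\varepsilon\in(0,1]$ and write $x^+=(1-\varepsilon/2)x+(\varepsilon/2)r$. If $V$ is an $\varepsilon$-equivalent of $U$ and $y$ maximizes $V(y^+)-V(y)$ over $[0,1]^m$, then $u(y^+)\ge\mathrm{OPT}-\varepsilon$.*

## 3. Learning Contracts by Probing

We build an $\varepsilon$-equivalent from below, one action at a time. A *model with $k$ pieces* is a function $V=\max_{j\le k}V_j$, where each $V_j$ is affine and its gradient $f_j$ is a probability vector. The main task is to find a contract at which an unseen action beats the current model.

**Definition 2.** A *$(p,L)$-probe* for $V$ is a random contract $X\in[0,L]^m$ such that, for every affine function $\ell$ whose gradient is a probability vector,

$$\mathbb P\Big\{\ell(X)-V(X)\ge\max_{[0,1]^m}(\ell-V)\Big\}\ge p.$$

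The law of $X$ may depend on $V$, but not on $\ell$.

### 3.1 Probes with Small Payments

The simplest probe picks a random vertex of the regions on which $V$ is affine.

**Lemma 2.** *Every model with $k$ pieces has a $(p,1)$-probe with $\ln(1/p)\le5m\ln(2+k/m)$.*

### 3.2 Probes with Large Payments

Adding a constant to all payments does not change $\ell-V$, so we work with the centered cube $Q=[-\frac12,\frac12]^m$. Let

$$S=\{z\in\mathbb R^m:\langle f_j,z\rangle=0\text{ for all }j\le k\}.$$

The model is constant along $S$. We first handle the at most $k$ directions in which it varies. Doubling the cube creates enough slack that a coarse guess in these directions loses nothing.

**Lemma 3.** *For every model $V$ with $k$ pieces there is a random point $v\in2Q$ with the following property. For every affine $\ell$, with probability at least $8^{-k}$, some $z\in S\cap4Q$ satisfies*

$$(\ell-V)(v+z)\ge\max_Q(\ell-V).$$

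Guessing $z$ itself would cost exponentially many trials in $m$. It is enough to match $z$ in one unknown linear functional, and a long random step in $S$ does so.

**Lemma 4.** *For every subspace $S\subseteq\mathbb R^m$ there is a random vector $Z\in S\cap[-1,1]^m$ such that, for all $F\in\mathbb R^m$, $z\in S\cap[-1,1]^m$ and $\tau\in(0,\frac12]$,*

$$\mathbb P\{\langle F,Z\rangle\ge\tau\langle F,z\rangle\}\ge\tfrac14e^{-122m\tau^2}.$$

**Proposition 1.** *Let $16\le L<\infty$, and draw $v$ and $Z$ independently as above. Then $X=\frac L2\mathbf 1+v+\frac L4Z$ is a $(p,L)$-probe with $p=\frac14\,8^{-k}e^{-7808m/L^2}$.*

### 3.3 Algorithm: PROBE

Fix a finite $L$, and suppose that every model with at most $n$ pieces has a $(p,L)$-probe. For accuracy $\varepsilon\in(0,1]$ and confidence $\delta\in(0,\frac12]$, set

$$\gamma=\frac{\varepsilon^2}{48},\qquad W=\Big\lceil\frac{\ln(2n/\delta)}p\Big\rceil,\qquad\Lambda=\ln\frac{8nW}\delta.$$

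The algorithm uses two measurements at a contract $x\in[0,L]^m$.

- **Value$(x)$.** For $M_1=\lceil L^2\Lambda/(2\gamma^2)\rceil$ rounds, draw $s$ uniformly from $[0,1]$, offer $sx$, observe $\omega$ and record $x_\omega$. Return the average $\hat U$.
- **Slope$(x)$.** Offer $x$ for $M_2=\lceil2L^2(m+2\Lambda)/\gamma^2\rceil$ rounds. Return the empirical outcome distribution $\hat F$.

Together they give the *estimated tangent at $x$*,

$$y\mapsto\hat U+\langle\hat F,y-x\rangle-2\gamma.\tag{1}$$

> **PROBE**
> 1. Let $V$ be the estimated tangent at $0$, using $\hat U=0$.
> 2. While $V$ has fewer than $n$ pieces:
>    - Draw $W$ independent probes for $V$ and run Value on each.
>    - Call a probe $X$ a *witness* if its estimate satisfies $\hat U>V(X)+5\gamma$.
>    - If there is no witness, go to Step 3. Otherwise run Slope on the first witness and add its estimated tangent to $V$.
> 3. Output the contract $y^+$ of Lemma 1.

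### 3.4 Analysis of PROBE

When the measurements are accurate, each witness reveals a new action. A phase without a witness indicates that the model is already an $\varepsilon$-equivalent.

**Theorem 2.** *PROBE uses $O\big(nL^2\varepsilon^{-4}(W\Lambda+m)\big)$ rounds. With probability at least $1-\delta$, its output lies in $[0,1]^m$ and has utility at least $\mathrm{OPT}-\varepsilon$.*

**Corollary 1.** *If $L\ge16\sqrt m$, an $\varepsilon$-optimal contract can be learned with probability $1-\delta$ in*

$$O\Big(\big(8^nn^2m\ln^2(2n/\delta)+nm^2\big)\,\varepsilon^{-4}\Big)$$

*rounds. For each $T\ge2$, there is an algorithm with regret $O(2^n\sqrt m\,T^{4/5}\ln T)$.*

## 4. Lower Bounds

The two constructions in this section use a failure outcome $0$ with reward $0$, and $2d$ success outcomes $(i,+),(i,-)$, $i\in[d]$, with reward $1$. Any further outcomes have probability zero. We write $e_\omega$ for the point mass at $\omega$.

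Fix $\Delta\in(0,1)$. Given a distribution $\nu$ on the success outcomes and a base cost $c\ge0$, the *twin pair* of $(\nu,c)$ consists of two actions:

- a *reliable* action, with distribution $\nu$ and cost $c+\Delta^2$;
- a *careless* action, with distribution $(1-\Delta)\nu+\Delta e_0$ and cost $c$.

The twins are hard to tell apart, so the reliable one is expensive to induce. Twin pairs can therefore draw the agent away from a hidden action without giving the principal a good alternative to it.

**Lemma 5.** *Take a base instance made of twin pairs, and add a random hidden action $h$. Suppose that*

*(a) $\mathrm{OPT}\ge1-\Delta/2$ for every realization of $h$, and*

*(b) for each fixed $x\in[0,L]^m$, the probability that $h$ is a best response to $x$ is at most $p$.*

*Then learning to accuracy $\varepsilon<\Delta/2$ requires at least $3/(4p)-1$ rounds. For $T\le1/(4p)$, every algorithm has regret at least $\Delta T/4$ on some realization. Both claims hold even if the learner is shown the distribution and cost of each action played.*

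### 4.1 Agents with Three Actions

We start with a single twin pair whose success outcomes are uniform. The hidden action is uniform on a random half of these outcomes and costs slightly more. Under a small cap, only a contract correlated with that half can induce it.

**Theorem 3.** *Let $d\ge1$, $m\ge2d+1$, $n\ge3$ and $\varepsilon<1/20$. Then*

$$N(n,m,L,\varepsilon)\ge\tfrac34\,e^{d/(5000L^2)}-1.$$

*The worst-case regret is at least $T/40$ for all $T\le\frac14e^{d/(5000L^2)}$.*

### 4.2 Agents with Many Actions

Large payments defeat the previous construction. To prevent this, we give the agent $K+1$ twin pairs on each of the $d$ blocks $\{(i,+),(i,-)\}$, with strictly convex costs. The hidden action mixes one reliable action from each block, at a small discount. It is chosen only when the contract makes the right action nearly optimal in at least half of the blocks.

**Theorem 4.** *Let $d\ge1$ and $K\ge9$ be integers. If $m\ge2d+1$, $n\ge2d(K+1)+1$ and $\varepsilon<1/(40K^2)$, then for every $L\in[1,\infty]$,*

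$$N(n,m,L,\varepsilon)\ge\tfrac34\,(K/8)^{d/2}-1.$$

*The worst-case regret is at least $T/(80K^2)$ for all $T\le\frac14(K/8)^{d/2}$.*

Take $K=32$ and $m=2d+1$. Then fewer than $33m$ actions force $\frac34\,2^{(m-1)/2}-1$ rounds at accuracy $10^{-5}$. Hence no algorithm has sample complexity $\mathrm{poly}(n,m,1/\varepsilon)$, and none has regret $\mathrm{poly}(n,m)\,T^{1-\alpha}$ for a constant $\alpha>0$.

### 4.3 Comparison of the Bounds

The last term of Theorem 1 comes from two elementary bounds.

**Proposition 2.** *Let $n\ge3$, $m\ge2$, $\varepsilon\le1/25$ and $N=N(n,m,L,\varepsilon)$. Then*

$$N\ge\frac1{600\varepsilon^2}\qquad\text{and}\qquad N\ln m\ge\frac{\lfloor(m-1)/2\rfloor}{5000}-\ln\frac43.$$

Table 1 lists the three regimes of Theorem 1.

| Actions | Order of $\ln N$ | Upper bound | Lower bound |
|---|---|---|---|
| $3\le n\le m$ | $n+m/L^2+\ln(m/\varepsilon)$ | Proposition 1, Lemma 2 | Theorems 3 and 4, Proposition 2 |
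| $m<n\le m/\varepsilon$ | $m\ln(2+n/m)+\ln(1/\varepsilon)$ | Lemma 2 | Theorem 4, Proposition 2 |
| $n>m/\varepsilon$ | $m\ln(1/\varepsilon)$ | Discretization (also [17]) | Theorem 4, Proposition 2 |

*Table 1: Sample complexity as the number of actions grows.*

**Corollary 2.** *Fix $\varepsilon\le10^{-5}$, and let $n\ge3$ and $L$ depend on $m$. The sample complexity is polynomial in $m$ if and only if $n=O(\ln m)$ and $L=\Omega(\sqrt{m/\ln m})$.*

This follows by requiring each term in Theorem 1 to be $O(\ln m)$.

## 5. Conclusion and Future Extensions

Learning a contract has two separate exponential costs. One arises because known actions can conceal an unknown one, and no level of payment removes it. The other arises from a cap on payments, and it disappears once the cap reaches order $\sqrt m$. Up to a polynomial, these costs and the factor $m/\varepsilon$ account for the whole sample complexity.

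Our bounds do not identify the best base of the exponential or the exact powers of $m$ and $1/\varepsilon$, and we have not analyzed running time. It would also be useful to have a similar characterization when the agent is drawn afresh from a population in each round.

## Appendix

### Proofs for Section 2.1

**Proof of Lemma 1.** Put $\eta=\varepsilon/2$ and $\rho=\varepsilon^2/8$. We have $x^+-x=\eta(r-x)$ and $r-x^+=(1-\eta)(r-x)$. The subgradient inequalities at $x$ and $x^+$ therefore give

$$\eta\,u(x)\le U(x^+)-U(x)\le\frac\eta{1-\eta}\,u(x^+).$$

For every $x\in[0,1]^m$, the point $x^+$ is also in $[0,1]^m$, and

$$U(y^+)-U(y)\ge V(y^+)-V(y)-\rho\ge V(x^+)-V(x)-\rho\ge\eta\,u(x)-2\rho.$$

Since $\mathrm{OPT}\le1$, it follows that

$$u(y^+)\ge(1-\eta)(\mathrm{OPT}-2\rho/\eta)\ge\mathrm{OPT}-\eta-2\rho/\eta=\mathrm{OPT}-\varepsilon.\qquad\square$$

### Proofs for Section 3

**Proof of Lemma 2.** The polyhedron $\{(x,t):x\in[0,1]^m,\ t\ge V(x)\}\subset\mathbb R^{m+1}$ contains no line and is defined by $k+2m$ inequalities. It has at most $\binom{k+2m}{m+1}$ vertices. The function $\ell(x)-t$ attains its maximum, which equals $\max_{[0,1]^m}(\ell-V)$, at one of them. Let $X$ be the $x$-part of a uniformly random vertex. Then

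$$\ln(1/p)\le(m+1)\ln\big(e(2+k/m)\big)\le5m\ln(2+k/m).\qquad\square$$

**Proof of Lemma 3.** Let $\Pi y=(\langle f_j,y\rangle)_{j\le k}$, so that $S=\ker\Pi$. For a nonempty $J\subseteq[k]$, define the polytope

$$P_J=\{y\in2Q:V_j(y)=V(y)\text{ for all }j\in J\}.$$

Choose $J$ uniformly at random. If $P_J$ is empty, set $v=0$. Otherwise draw $\xi$ uniformly from $\Pi P_J$, with respect to volume in its affine hull. Let $v$ be the point of $P_J$ of least Euclidean norm with $\Pi v=\xi$.

Fix an affine $\ell$ with gradient $F$. Let $w$ maximize the concave function $\phi=\ell-V$ over $2Q$, and let $J^*=\{j:V_j(w)=V(w)\}$. By the first-order optimality condition, $\phi$ has a supergradient $g$ at $w$ such that $w$ maximizes $\langle g,\cdot\rangle$ over $2Q$. This supergradient has the form

$$g=F-\sum_{j\in J^*}\mu_jf_j$$

for a probability vector $\mu$. Put $\lambda=\max_{y\in Q}\langle g,y\rangle$, so that $\langle g,w\rangle=2\lambda$. For every $y\in Q$,

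$$\phi(y)\le\phi(w)+\langle g,y-w\rangle\le\phi(w)-\lambda.\tag{2}$$

Consider $P'=w+\frac14(P_{J^*}-w)$. By convexity $P'\subseteq P_{J^*}$, and every $y\in P'$ satisfies $y-w\in Q$. On $P_{J^*}$ we have $V=\sum_{j\in J^*}\mu_jV_j$. Since $Q$ is symmetric, every $y\in P'$ satisfies

$$\phi(y)=\phi(w)+\langle g,y-w\rangle\ge\phi(w)-\lambda.\tag{3}$$

By (2) and (3), $\phi\ge\max_Q\phi$ throughout $P'$.

We have $J=J^*$ with probability at least $2^{-k}$. The set $\Pi P'$ is a copy of $\Pi P_{J^*}$ scaled by $1/4$, in dimension at most $k$. Thus, given $J=J^*$, we have $\xi\in\Pi P'$ with probability at least $4^{-k}$. On this event, pick $y\in P'$ with $\Pi y=\xi$ and put $z=y-v$. Then $z\in S\cap4Q$ and $\phi(v+z)\ge\max_Q\phi$. $\square$

**Proof of Lemma 4.** Let $D=\dim S$. If $D=0$, take $Z=0$. Otherwise let $Z$ have the density

$$f(w)\propto\prod_{i=1}^m(1-w_i^2)_+^2$$

on $S$. Where $f$ is positive, $f\propto e^{-\Psi}$ with $\Psi(w)=\sum_i\psi(w_i)$ and $\psi(t)=-2\ln(1-t^2)$. We compare $Z$ with $Z'=(1-\tau)Z+\tau z$, which also lies in $S\cap(-1,1)^m$.

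*Step 1: a moment bound.* We claim that

$$\mathbb E\,(1-Z_i^2)^{-2}\le15/8.\tag{4}$$

This is clear if coordinate $i$ vanishes on $S$. Otherwise $Z_i$ has density proportional to $(1-t^2)^2b(t)$ on $(-1,1)$, where $b(t)$ is the integral of $\prod_{j\ne i}(1-w_j^2)_+^2$ over $\{w\in S:w_i=t\}$.

Marginals of log-concave functions are log-concave (Prékopa [14]), so $b$ is log-concave. It is also even, and hence nonincreasing on $[0,1)$. Chebyshev's inequality for two nonincreasing functions gives

$$\int_0^1(1-t^2)^2b(t)\,dt\ge\int_0^1(1-t^2)^2dt\int_0^1b(t)\,dt=\frac8{15}\int_0^1b(t)\,dt.$$

This proves (4).

*Step 2: a second-order expansion.* Let $|t|<1$, $|\zeta|\le1$ and $t'=(1-\tau)t+\tau\zeta$. Then

$$\frac{1\pm t'}{1\pm t}=1+s_\pm,\qquad s_\pm=\pm\frac{\tau(\zeta-t)}{1\pm t}\ge-\tau\ge-\frac12.$$

Using $-\ln(1+s)\le-s+s^2$ for $s\ge-\frac12$, we obtain

$$\psi(t')-\psi(t)\le-2(s_++s_-)+2(s_+^2+s_-^2)\le\tau(\zeta-t)\psi'(t)+\frac{32\tau^2}{(1-t^2)^2}.\tag{5}$$

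*Step 3: the divergence.* The density $f$ is continuously differentiable on $S$ and has compact support. Integration by parts on $S$ gives

$$\mathbb E\langle\nabla\Psi(Z),z\rangle=0,\qquad\mathbb E\langle\nabla\Psi(Z),Z\rangle=D.$$

Summing (5) over coordinates and using (4), we get $\mathbb E[\Psi(Z')-\Psi(Z)]\le-\tau D+60m\tau^2$. The density of $Z'$ at $(1-\tau)w+\tau z$ is $(1-\tau)^{-D}f(w)$. Therefore

$$\mathrm{KL}(Z'\,\|\,Z)=-D\ln(1-\tau)+\mathbb E[\Psi(Z')-\Psi(Z)]\le D\tau^2+60m\tau^2\le61m\tau^2.$$

*Step 4: change of measure.* Let $A=\{w:\langle F,w\rangle\ge\tau\langle F,z\rangle\}$. By symmetry of $Z$,

$$\mathbb P\{Z'\in A\}=\mathbb P\{\langle F,Z\rangle\ge0\}\ge\tfrac12.$$

The data-processing inequality gives

$$61m\tau^2\ge\mathbb P\{Z'\in A\}\ln\frac1{\mathbb P\{Z\in A\}}-\ln2.$$

Rearranging proves the lemma. $\square$

**Proof of Proposition 1.** Since $\|v+\frac L4Z\|_\infty\le1+\frac L4\le\frac L2$, we have $X\in[0,L]^m$. Let $\ell$ have a probability vector $F$ as its gradient, and put $\phi=\ell-V$. This function is invariant under adding multiples of $\mathbf 1$. Hence $\max_Q\phi=\max_{[0,1]^m}\phi$ and $\phi(X)=\phi(v+\frac L4Z)$.

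Condition on a value of $v$ for which Lemma 3 supplies a vector $z$. Since $V$ is constant along $S$,

$$\phi(X)-\phi(v+z)=\frac L4\Big(\langle F,Z\rangle-\frac8L\Big\langle F,\frac z2\Big\rangle\Big).$$

Apply Lemma 4 to $z/2\in S\cap[-1,1]^m$ with $\tau=8/L$. The right side is nonnegative with probability at least $\frac14e^{-7808m/L^2}$. Multiplying by $8^{-k}$ gives the claim. $\square$

**Proof of Theorem 2.** There are at most $nW$ calls to Value and at most $n$ calls to Slope. This gives the bound on the number of rounds.

*Accuracy of the measurements.* The function $s\mapsto U(sx)$ has derivative $\langle F_{a(sx)},x\rangle$ at all but finitely many points of $[0,1]$. Each number recorded by Value$(x)$ therefore has mean $U(x)-U(0)=U(x)$, and it lies in $[0,L]$. By Hoeffding's inequality, $|\hat U-U(x)|\le\gamma$ except with probability $2e^{-\Lambda}$.

For Slope$(x)$, Cauchy–Schwarz gives $\mathbb E\|\hat F-F_{a(x)}\|_1\le\sqrt{m/M_2}$. By McDiarmid's inequality, except with probability $e^{-\Lambda}$,

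$$\|\hat F-F_{a(x)}\|_1\le\sqrt{m/M_2}+\sqrt{2\Lambda/M_2}\le\gamma/L.$$

These bounds hold conditionally on the past. All measurements are thus accurate except with probability $4nWe^{-\Lambda}=\delta/2$. When they are accurate, the estimated tangent $\hat\ell$ in (1) satisfies

$$\ell_{a(x)}-4\gamma\le\hat\ell\le\ell_{a(x)}\quad\text{on }[0,L]^m.\tag{6}$$

*Success of the probes.* Suppose a phase starts with $\max_{[0,1]^m}(U-V)>6\gamma$. Then some action $a$ has $\max_{[0,1]^m}(\ell_a-V)>6\gamma$. Each probe satisfies $U(X)-V(X)>6\gamma$ with probability at least $p$. The probability that none does is at most $(1-p)^W\le\delta/(2n)$. Over all phases, such a failure has probability at most $\delta/2$.

*Correctness.* Assume that neither kind of failure occurs. By (6), $V\le U$ on $[0,L]^m$ at all times. A witness satisfies $U(X)>V(X)+4\gamma$. By (6) again, $a(X)$ differs from every action whose tangent has already been added.

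If the algorithm reaches $n$ pieces, it has found every action, so $U\le V+4\gamma$ on $[0,1]^m$. Otherwise its last phase has no witness. Any probe with $U(X)-V(X)>6\gamma$ would have been a witness, so $U\le V+6\gamma$ on $[0,1]^m$. Since $6\gamma=\varepsilon^2/8$, Lemma 1 applies in both cases. $\square$

**Proof of Corollary 1.** Run PROBE with cap $L_0=16\sqrt m$. Proposition 1 gives $1/p=O(8^n)$. Hence $W=O(8^n\ln(2n/\delta))$ and $\Lambda=O(n\ln(2n/\delta))$, and the first claim follows from Theorem 2.

For the regret, take $\delta=1/T$ and write the bound on the number of rounds as $A\varepsilon^{-4}$. Set $\varepsilon=((1+L_0)A/T)^{1/5}$. If $\varepsilon>1$, offering the zero contract has regret at most $T\le\varepsilon T$. Otherwise run PROBE and then offer its output in all remaining rounds. The regret is at most

$$(1+L_0)A\varepsilon^{-4}+\varepsilon T+2\delta T=2\varepsilon T+2.$$

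Finally, $(1+L_0)A=O(8^nn^2m^{5/2}\ln^2(2nT))$, and $8^{1/5}<2$. $\square$

### Proofs for Section 4

**Proof of Lemma 5.** We first show that the principal earns at most $1-\Delta$ whenever a base action is played. A careless action has expected reward $1-\Delta$, and payments are nonnegative. If a reliable action is played, comparison with its twin gives

$$\langle\nu,x\rangle-\Delta^2\ge(1-\Delta)\langle\nu,x\rangle+\Delta x_0.$$

The expected payment $\langle\nu,x\rangle$ is then at least $\Delta$.

Run an $N$-round algorithm on the base instance. Its offers and its output are independent of $h$. By (b), except with probability $(N+1)p$, the action $h$ is a best response to none of them.

Couple this run with the run on the enlarged instance, using the same randomness for the algorithm and for generating outcomes. On the event above the two runs coincide, even if the actions played are revealed, and the output earns at most $1-\Delta$. By (a), this output is not $\varepsilon$-optimal. Success with probability $3/4$ on every realization therefore requires $(N+1)p\ge3/4$.

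For $T\le1/(4p)$, the same coupling shows that $h$ is never played with probability at least $3/4$. Utility never exceeds $1$, so its expectation in each round is at most $1-3\Delta/4$. By (a), the regret averaged over $h$ is at least $\Delta T/4$. $\square$

**Proof of Theorem 3.** Set $\Delta=1/10$, and let $\nu_0$ be uniform on the $2d$ success outcomes. The base instance is the twin pair of $(\nu_0,0)$. Draw $\sigma$ uniformly from $\{+,-\}^d$. The hidden action has cost $2\Delta^2$, and its distribution $\nu_\sigma$ is uniform on $\{(i,\sigma_i):i\in[d]\}$.

*Condition (a).* Pay $5\Delta^2$ on the support of $\nu_\sigma$ and nothing elsewhere. The hidden action gives the agent $3\Delta^2$, while each base action gives at most $\frac52\Delta^2$. The principal earns $1-5\Delta^2=1-\Delta/2$.

*Condition (b).* If the hidden action is a best response to $x$, comparison with the reliable action gives

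$$\frac1{2d}\sum_{i=1}^d\sigma_i\,(x_{i,+}-x_{i,-})=\langle\nu_\sigma-\nu_0,x\rangle\ge\Delta^2.$$

For fixed $x\in[0,L]^m$, Hoeffding's inequality bounds the probability of this event by $e^{-2d\Delta^4/L^2}=e^{-d/(5000L^2)}$. Lemma 5 completes the proof. $\square$

**Proof of Theorem 4.** Set $\Delta=1/(20K^2)$ and $\kappa=\Delta/4$, so that $\kappa/K^2=5\Delta^2$. Let $G=\{0,1/K,\dots,1\}$. For each $i\in[d]$ and $\theta\in G$, the base instance contains the twin pair of $(\nu_{i,\theta},\kappa\theta^2)$, where

$$\nu_{i,\theta}=\theta e_{i,+}+(1-\theta)e_{i,-}.$$

This gives $2d(K+1)$ actions, and the careless actions with $\theta=0$ have cost zero. Draw $\theta_1,\dots,\theta_d$ independently and uniformly from $G\setminus\{0\}$. The hidden action is

$$F_h=\frac1d\sum_i\nu_{i,\theta_i},\qquad c_h=\frac\kappa d\sum_i\theta_i^2-\Delta^2.$$

Since $c_h\ge\kappa/K^2-\Delta^2>0$, all costs lie in $[0,1]$.

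*Condition (a).* We use a quadratic scoring rule [6] on each block:

$$x_0=0,\qquad x_{i,-}=\kappa(1-\theta_i^2),\qquad x_{i,+}=\kappa(1-\theta_i^2+2\theta_i).$$

All payments lie in $[0,2\kappa]$, and

$$\langle\nu_{i,\theta},x\rangle-\kappa\theta^2=\kappa-\kappa(\theta-\theta_i)^2.$$

Every base action therefore gives the agent at most $\kappa$, while the hidden action gives $\kappa+\Delta^2$. The hidden action is played, and the principal earns at least $1-2\kappa=1-\Delta/2$.

*Condition (b).* Fix any $x\in[0,\infty)^m$. Let

$$g_i(\theta)=\langle\nu_{i,\theta},x\rangle-\kappa\theta^2-\Delta^2$$

be the agent's utility from the reliable action $(i,\theta)$, and let $g_i^*=\max_{\theta\in G}g_i(\theta)$. The hidden action gives the agent $\frac1d\sum_ig_i(\theta_i)+2\Delta^2$. If it is a best response, this is at least every $g_i^*$, and so

$$\frac1d\sum_i\big(g_i^*-g_i(\theta_i)\big)\le2\Delta^2.$$

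The summands are nonnegative. Hence, for at least $d/2$ indices $i$,

$$\theta_i\in G_i:=\{\theta\in G:g_i(\theta)\ge g_i^*-4\Delta^2\}.$$

Since $g_i$ is concave, $G_i$ consists of consecutive grid points. It cannot contain three of them, because

$$g_i(\theta)-\tfrac12\big(g_i(\theta-1/K)+g_i(\theta+1/K)\big)=\kappa/K^2=5\Delta^2>4\Delta^2.$$

The sets $G_i$ depend only on $x$. The events $\{\theta_i\in G_i\}$ are therefore independent, and each has probability at most $2/K$. A union bound over subsets of blocks gives (b) with

$$p=2^d(2/K)^{d/2}=(8/K)^{d/2}.$$

Lemma 5 completes the proof. $\square$

**Proof of Proposition 2.** For the first bound, use outcomes $0$ and $1$ with rewards $0$ and $1$. The first action succeeds with probability $1/4$ and costs nothing. The second succeeds with probability $q=\frac12\pm4\varepsilon$ and costs $(q-\frac14)/2$. For either sign, the second action is played exactly when $x_1-x_0\ge\frac12$.

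The best utility obtainable from the first action is $\frac14$, and from the second it is $q/2=\frac14\pm2\varepsilon$. An $\varepsilon$-optimal contract therefore identifies the sign. Each round contributes at most $64\varepsilon^2/(\frac14-16\varepsilon^2)\le300\varepsilon^2$ to the divergence between the two runs. Their total variation distance must be at least $\frac12$, so Pinsker's inequality gives $300\varepsilon^2N\ge\frac12$.

The second bound is trivial for $m=2$. For $m\ge3$, use the instances of Theorem 3 with $d=\lfloor(m-1)/2\rfloor$. Once its internal randomness is fixed, the algorithm has at most $m^N$ possible outputs. They lie in $[0,1]^m$, and the set of them does not depend on $\sigma$. Each induces the hidden action with probability at most $e^{-d/5000}$ over $\sigma$. A successful output must induce the hidden action, so $m^Ne^{-d/5000}\ge3/4$. $\square$

### Proof of Theorem 1

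*Upper bound.* Take $\delta=1/4$. If $n\le m/\varepsilon$ and we use a cap of at most $16\sqrt m$, Theorem 2 gives

$$\ln N=O\big(\ln(1/p)+\ln(m/\varepsilon)\big).$$

We choose the probe as follows.

- If $n\le m$ and $L\ge16$, use Proposition 1 with cap $\min\{L,16\sqrt m\}$. Then $\ln(1/p)=O(n+m/L^2)$.
- If $n\le m$ and $L<16$, use Lemma 2. Then $\ln(1/p)=O(m)=O(m/L^2)$.
- If $m<n\le m/\varepsilon$, use Lemma 2. Then $\ln(1/p)=O(m\ln(2+n/m))$.

If $n>m/\varepsilon$, take a grid $\Gamma\subset[0,1]^m$ with spacing at most $\gamma$ and $|\Gamma|\le(2+1/\gamma)^m$. Estimate the tangent at every grid point, using cap $1$ and $\Lambda=\ln(12|\Gamma|)$. Let $V$ be the maximum of these tangents. With probability at least $3/4$, all of them satisfy (6), so $V\le U$ on $[0,1]^m$.

The functions $U$ and $\ell_a$ are $1$-Lipschitz in the maximum norm. If $x$ is the grid point nearest to $y\in[0,1]^m$, then

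$$V(y)\ge\ell_{a(x)}(y)-4\gamma\ge U(x)-5\gamma\ge U(y)-6\gamma.$$

Lemma 1 applies, and $\ln N=O(m\ln(1/\varepsilon))$.

*Lower bound.* We show that each of the three terms is $O(\ln N)$. Proposition 2 gives $N\ge1/\varepsilon\ge10^5$ and $m/\ln m=O(N)$. Thus $\ln(m/\varepsilon)=O(\ln N)$, and additive constants can be absorbed into $O(\ln N)$. Theorem 3 with $d=\lfloor(m-1)/2\rfloor$ gives $m/L^2=O(\ln N)$, the case $m=2$ being trivial.

For the remaining term, put $s=\min\{n,m\}$ and $R=\min\{n/m,1/\varepsilon\}$. If $s<67$, then $s\ln(2+R)=O(\ln(1/\varepsilon))=O(\ln N)$. Otherwise set

$$d=\lfloor s/67\rfloor,\qquad K=\max\{32,\lfloor R^{1/3}\rfloor\}.$$

We check the hypotheses of Theorem 4. Clearly $2d+1\le m$.

- If $K=32$, then $2d(K+1)+1\le67d\le n$ and $40K^2=40960<1/\varepsilon$.
- If $K>32$, then $K\le n/m$, so $2d(K+1)+1\le3dK\le n$. Also $40K^2\le40\varepsilon^{-2/3}<1/\varepsilon$.

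Since $K\ge32$, we have $K/8\ge K^{2/5}$ and $2+R\le2+(K+1)^3\le K^4$. Using $d\ge s/134$, Theorem 4 yields

$$\ln\frac{4(N+1)}3\ge\frac d2\ln\frac K8\ge\frac s{2680}\ln(2+R).\qquad\square$$
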